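\documentclass[a4paper,11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Exp}{\operatorname{E}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\br}[1]{\left\langle #1\right\rangle}

\begin{document}

\title{On the monotone approximation of Chatterjee's correlation coefficient by finite-sample means}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chatterjee's correlation coefficient $\xi$ is discontinuous with respect to weak convergence, whereas the mean of its estimator is continuous at every fixed sample size. We ask what this mean measures. It turns out that it can be negative, zero or larger than $\xi$ for dependent variables, and that a single missing summand is to blame. Once the last rank is also compared with the first, the mean is strictly positive from sample size four on and strictly increases to $\xi$, for every dependent pair with continuous margins. Thus $\xi$ is the increasing limit of weakly continuous association measures, each of which characterizes independence. The proof rests on two exact sum-of-squares identities. We derive consequences for independence tests, quasirandom permutations and confidence bounds.
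\end{abstract}

\section{Introduction}

Association measures are commonly judged against the axioms of \cite{Ren59} and \cite{SchWol81}. We consider pairs $(X,Y)$ with continuous marginal cumulative distribution functions (cdfs) throughout, and need the following four requirements on a measure $R$, labelled as in \cite{BucDet24}:
\begin{enumerate}
\item[(C)] $R$ takes values in $[0,1]$.
\item[(D)] $R$ vanishes precisely for independent pairs.
\item[(E')] $R$ equals one precisely when $Y$ is almost surely a measurable function of $X$.
\item[(H)] $R$ is weakly continuous on the set of laws with continuous margins.
\end{enumerate}
The first three are met by the coefficient of \cite{DetSto13} and \cite{Cha21}, which in terms of the copula $C$ of $(X,Y)$ reads
\[
\xi(C)=6\int_0^1\!\int_0^1\{\partial_1C(u,y)-y\}^2\diff u\diff y .
\]
Since complete dependence is weakly dense, (D) and (E') rule out (H) \citep{MikShe92}. \cite{BucDet24} deduced that regular tests cannot uniformly separate $\xi=0$ from $\xi=1$, and that regular, uniformly valid confidence intervals for $\xi$ are likely to reach up to one.

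Their arguments exploit a contrast between $\xi$ and its estimator. Sort a random sample of size $n$ by its $X$-values, and let $r_1,\dots,r_n$ be the ranks of the associated $Y$-values. Chatterjee's empirical coefficient
\[
\hat\xi_n=1-\frac{3}{n^2-1}\sum_{i=1}^{n-1}|r_{i+1}-r_i|
\]
converges almost surely to $\xi$ \citep[Theorem 1.1]{Cha21}. It is bounded, and locally constant on samples without ties. Its mean, which is what a statistician with $n$ observations actually estimates, therefore does satisfy (H). That mean is smaller than one, so (E') is lost. Is it nevertheless an association measure in the sense of (C) and (D)? And how is it ordered relative to $\xi$, and to the means at other sample sizes?

For $\hat\xi_n$ itself the answer is disappointing: both axioms fail for every $n\ge3$, and the mean may exceed $\xi$; see Proposition~\ref{prop:open}. The purpose of this note is to show that one additional summand changes the picture completely. Put $r_{n+1}=r_1$ and define, for $n\ge3$,
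\[
S_n=\sum_{i=1}^{n}|r_{i+1}-r_i|,\qquad
\hat\theta_n=\frac{n(n+1)-3S_n}{n(n-1)},\qquad
\theta_n(C)=\Exp_C[\hat\theta_n].
\]
We call $\hat\theta_n$ the cyclic coefficient. It satisfies
\begin{equation}\label{eq:close}
\hat\xi_n=\frac{n}{n+1}\,\hat\theta_n+\frac{3|r_n-r_1|-n-1}{n^2-1},
\qquad\text{whence}\qquad |\hat\theta_n-\hat\xi_n|\le\frac3n ,
\end{equation}
because $|\hat\xi_n|\le1$. Let $\Pi(u,y)=uy$ denote the independence copula. The following result is proven in Section~\ref{sec:main}.

\begin{theorem}\label{theo:main}
We have $\theta_n(\Pi)=0$ for all $n\ge3$. For every copula $C\ne\Pi$,
\[
0=\theta_3(C)<\theta_4(C)<\theta_5(C)<\theta_6(C)<\cdots
\qquad\text{and}\qquad
\lim_{n\to\infty}\theta_n(C)=\xi(C).
\]
In particular, $\theta_n$ satisfies (C), (D) and (H) for every $n\ge4$.
\end{theorem}

No smoothness is required, and $C$ may be singular. Under any form of dependence, the cyclic coefficient is biased downwards, and each further observation strictly reduces the bias. The theorem also offers an interpretation of the discontinuity. One may regard $\theta_n$ as the part of $\xi$ that the coefficient picks up from $n$ observations. When complete dependence approaches independence weakly, each of the positive terms in $\xi=\sum_{n\ge4}(\theta_n-\theta_{n-1})$ tends to zero, and their total mass escapes to ever larger sample sizes.

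Regarding independence testing, we obtain in Section~\ref{sec:test} an explicit pattern statistic that forces quasirandomness of permutations, for each pattern length $k\ge4$. We also show that weak closeness to independence is the only obstacle to uniform consistency of Chatterjee's test. Section~\ref{sec:ci} provides a finite-sample lower confidence bound for $\xi$ that is valid for all copulas. On closed sets of copulas, discontinuity of $\xi$ turns out to be the only obstacle to shrinking two-sided intervals.

Earlier work on the mean of $\hat\xi_n$ under dependence is mostly asymptotic or numerical. Rates for the bias under regularity conditions are given in \cite{AzaCha21}, \cite{LinHan22} and \cite{AzaCheHan25}, while \cite{DalArnGoe24} study the small-sample bias by simulation. Closing the cycle is not a new device. \cite{Maj26} does so in both coordinates for circular data, and $\frac{n-1}{n+1}\hat\theta_n$ is the regular-graph statistic of \cite{CaiGuoZhu26} for the cycle graph; see also \cite{DebGhoSen20}. Cai, Guo and Zhu found that regularity of the graph removes a linear boundary term from the mean, and derived a positive quadratic leading term along smooth local alternatives. The closest global result comes from combinatorics: the inequality $\theta_4>0$ is equivalent to a theorem on permutation patterns that \cite{Cha20} proved with flag algebras and semidefinite programming; see Remark~\ref{rem:test}. To our knowledge, positivity for $n\ge5$, the bound $\theta_n\le\xi$ and the monotonicity are new.

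\section{Sums of squares and the mean of the cyclic coefficient}
\label{sec:main}

Let $(U,V)\sim C$ and $G(u,y)=C(u,y)-uy$. As $G(0,y)=G(1,y)=0$, the function $G$ extends continuously to $\R\times[0,1]$ with period one in $u$. Write
\[
\delta_tG(u,y)=G(u+t/2,y)-G(u-t/2,y).
\]
With a uniform random sign $\eta$ independent of $(U,V)$, define
\[
K(t,v)=\Exp\big[\{\delta_tG(U+\eta v,V)\}^2\big],\qquad
W(s,t,v)=\Exp\big[\{\delta_s\delta_tG(U+\eta v,V)\}^2\big].
\]
Both functions are nonnegative, bounded, continuous and even in $v$. For $t,\ell\ge0$, let
\[
A(t)=\int_{-1/2}^{1/2}K(t,v)\diff v=\int_0^1\!\int_0^1\{\delta_tG(u,y)\}^2\diff u\diff y,
\qquad H(t)=K(t,t/2),
\]
and
\begin{align}
N(\ell)={}&6\int_0^\ell\!\int_{\ell/2}^{1/2}W(s,\ell-s,v)\diff v\diff s\nonumber\\
&+3\iint_{s,t\ge0,\ s+t\le\ell}\Big\{2W\Big(s,t,\frac{s+t}2\Big)+W\Big(s,t,\frac\ell2-t\Big)\Big\}\diff s\diff t .\label{eq:N}
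\end{align}
Integrals are oriented if the lower limit exceeds the upper one. The important point is that $A$, $H$ and $N$ are nonnegative on $[0,1]$.

\begin{proposition}\label{prop:sos}
For every copula $C$ and every $n\ge4$,
\begin{equation}\label{eq:sos1}
\theta_n=3(n-2)(n-3)\int_0^1(1-t)^{n-4}\{(n-3)A(t)+2H(t)\}\diff t .
\end{equation}
Moreover,
\begin{equation}\label{eq:sos2}
\theta_n-\theta_{n-1}=
\begin{cases}
2N(1), & n=5,\\[1mm]
\displaystyle (n-3)(n-4)(n-5)\int_0^1(1-\ell)^{n-6}N(\ell)\diff\ell, & n\ge6.
\end{cases}
\end{equation}
\end{proposition}

The idea of the proof is that all quantities in the proposition are cubic forms in the conditional cdfs of $V$ given $U$. The fully symmetric part of such a form is the integral of an exact derivative, and does not depend on $C$. It therefore suffices to match Fourier multipliers up to symmetric terms, and a Laplace transform turns this into a calculation with rational functions.

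\begin{proof}[Proof of Proposition~\ref{prop:sos}]
\emph{Step 1: reduction to trigonometric polynomials.}
Let $U_m=U+Z_m \bmod 1$, where $Z_m$ is independent of $(U,V)$ and has the $m$th Fej\'er kernel as its density on $[-1/2,1/2]$. Then $(U_m,V)$ has uniform margins and a bounded density that is a trigonometric polynomial in $u$. It converges weakly to $(U,V)$, so its copula converges uniformly to $C$. The associated $\theta_n$ converge by the continuous mapping theorem, and the associated $K$ and $W$ converge pointwise and boundedly. We may hence assume that
\[
\phi_u(y):=\Pr(V\le y\mid U=u)-\frac12=\sum_{a\in2\pi\Z}f_a(y)e^{iau},
\]
where the sum is finite and the $f_a$ are Lipschitz continuous. Here $f_0(y)=y-1/2$, and $f_a(0)=f_a(1)=0$ for $a\ne0$.

For a function $k$ of $a,b,c\in2\pi\Z$ with $a+b+c=0$, put
\[
\br{k}=\sum_{a+b+c=0}k(a,b,c)\int_0^1f_a(y)f_b(y)f_c'(y)\diff y .
\]
The bracket is unchanged if $a$ and $b$ are interchanged in $k$. Furthermore,
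\begin{equation}\label{eq:sym}
\br{k}=k(0,0,0)/12\qquad\text{if $k$ is symmetric in $a,b,c$.}
\end{equation}
Indeed, the integral may then be replaced by $\frac13\int_0^1(f_af_bf_c)'\diff y$, which is $1/12$ for $a=b=c=0$ and zero otherwise.

Let $\Lap f=\int_0^\infty e^{-\lambda t}f(t)\diff t$ for $\lambda>0$. All functions transformed below are continuous and polynomially bounded, and thus determined by their transforms. We abbreviate
\begin{gather*}
p=ab,\qquad \sigma=\tfrac12(a^2+b^2+c^2)=c^2-p,\qquad \chi=\bm1(c=0,\,a\ne0),\\
D=(\lambda^2+a^2)(\lambda^2+b^2)(\lambda^2+c^2)=\lambda^2(\lambda^2+\sigma)^2+p^2c^2,\\
\mu=2\lambda^4-p(2\lambda^2+c^2),\qquad \nu=3\lambda^2+\sigma .
\end{gather*}
Note that $\sigma$, $D$ and $\nu$ are symmetric in $a,b,c$.

\medskip
\emph{Step 2: a formula for the mean.}
Consider three independent variables with cdfs $\frac12+\phi_u$, $\frac12+\phi_{u+t}$ and $\frac12+\phi_{u+v}$. The third lies between the other two with probability $\frac12-2\int\phi_u\phi_{u+t}\diff\phi_{u+v}$. The average of this probability over $u\in[0,1]$ is
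\[
\beta(t,v)=\tfrac12-2\big\langle e^{i(bt+cv)}\big\rangle .
\]
Given a sample $(U_j,V_j)_{j\le n}$ from $C$, the number $S_n-n$ counts the triples $(j,k,l)$ of distinct indices for which $U_k$ is the cyclic successor of $U_j$ and $V_l$ lies between $V_j$ and $V_k$. Write $U_k=U_j+t$ and $U_l=U_j+v$ modulo one, with $t,v\in(0,1)$. The successor condition says that $v>t$ and that the other $n-3$ points avoid an arc of length $t$. Hence
\[
\Exp[S_n]=n+n(n-1)(n-2)\int_0^1(1-t)^{n-3}\int_t^1\beta(t,v)\diff v\diff t .
\]
The right-hand side equals $n(n+1)/3$ if $\beta$ is replaced by $1/3$. Therefore, for $n\ge3$,
\begin{equation}\label{eq:psi}
\theta_n=(n-2)\int_0^1(1-t)^{n-3}\psi(t)\diff t,\qquad
\psi(t):=\int_t^1\{1-3\beta(t,v)\}\diff v\quad(t\ge0).
\end{equation}
Splitting $\int_t^1=\int_0^1-\int_0^t$ gives
\begin{equation}\label{eq:split}
\psi(t)=6\br{\chi\cos(at)}+z(t),\qquad
z(t):=\frac t2-6\int_0^t\big\langle e^{i(bt+cv)}\big\rangle\diff v .
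\end{equation}
Since $bt+cv=-av+b(t-v)$, the transform of $\int_0^te^{i(bt+cv)}\diff v$ is $\{(\lambda+ia)(\lambda-ib)\}^{-1}$. Symmetrized in $a$ and $b$, this becomes
\[
\frac{(\lambda^2+p)(\lambda^2+c^2)}{D}
=\frac{\lambda^2(\lambda^2+\sigma)}{D}+\frac{p(2\lambda^2+c^2)}{D}.
\]
By \eqref{eq:sym}, the first summand on the right has bracket $1/(12\lambda^2)$, and its contribution cancels $\Lap[t/2]$. Thus
\begin{equation}\label{eq:Lz}
\Lap z=-6\br{\frac{p(2\lambda^2+c^2)}{D}} .
\end{equation}

\medskip
\emph{Step 3: proof of \eqref{eq:sos1}.}
Put $h(t)=4\sin(at/2)\sin(bt/2)/p$ if $p\ne0$, and $h(t)=0$ otherwise. We have
\[
\delta_tG(u,y)=\sum_{a\ne0}\frac{2\sin(at/2)}{a}f_a(y)e^{iau},
\]
and applying $\delta_s$ multiplies the term with index $a$ by $2i\sin(as/2)$. Integrating the squares against the density $\sum_cf_c'(y)e^{icu}$ yields
\begin{equation}\label{eq:KW}
K(t,v)=\br{h(t)\cos(cv)},\qquad W(s,t,v)=-\br{p\,h(s)h(t)\cos(cv)} .
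\end{equation}
For $p\ne0$ we have $p\,h(t)e^{ict/2}=e^{-iat}+e^{-ibt}-1-e^{ict}$. Using $(\lambda+ia)(\lambda+ib)=\lambda(\lambda-ic)-p$, we find
\begin{equation}\label{eq:zeta}
\zeta:=\Lap\big[h(t)e^{ict/2}\big]
=\frac{2\lambda-ic}{\lambda(\lambda+ia)(\lambda+ib)(\lambda-ic)}
=\frac{\mu+i\lambda c\nu}{\lambda D}.
\end{equation}
Taking real parts shows that $\lambda\Lap H=\br{\bm1(p\ne0)\mu/D}$. Now $\bm1(p\ne0)=\bm1(abc\ne0)+\chi$, and $\br{\bm1(abc\ne0)/D}=0$ by \eqref{eq:sym}. In view of \eqref{eq:Lz},
\[
\lambda\Lap H=\br{\frac{2\chi\lambda^2}{(\lambda^2+a^2)^2}}+\frac{\Lap z}6 .
\]
On the other hand, \eqref{eq:KW} gives $A(t)=\br{2\chi\{1-\cos(at)\}/a^2}$, so that
\[
A''(t)=2\br{\chi\cos(at)},\qquad
\Lap[tA'(t)]=\br{\frac{4\chi\lambda}{(\lambda^2+a^2)^2}} .
\]
Consequently $\Lap z=\lambda\Lap[6H-3tA']$. As $H(0)=0$, this means $z=(6H-3tA')'$, and \eqref{eq:split} turns into
\begin{equation}\label{eq:psiAH}
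\psi=3(1-t)A''-3A'+6H' .
\end{equation}
Insert this into \eqref{eq:psi} and integrate the first term by parts, using $A'(0)=0$:
\[
\theta_n=3(n-2)\int_0^1(1-t)^{n-3}\{(n-3)A'(t)+2H'(t)\}\diff t .
\]
A second integration by parts, with $A(0)=H(0)=0$, proves \eqref{eq:sos1}.

\medskip
\emph{Step 4: proof of \eqref{eq:sos2}.}
The derivative of $t(1-t)^{n-3}$ is $(n-2)(1-t)^{n-3}-(n-3)(1-t)^{n-4}$. Hence, by \eqref{eq:psi},
\[
\theta_n-\theta_{n-1}=-\int_0^1(1-t)^{n-3}\,t\psi'(t)\diff t .
\]
It is sufficient to show that
\begin{equation}\label{eq:goal}
N(\ell)=-\frac12\int_0^\ell(\ell-t)^2\,t\psi'(t)\diff t\qquad(\ell\ge0).
\end{equation}
Indeed, the case $n=5$ is then immediate, and the case $n\ge6$ follows from Fubini's theorem and a beta integral. In terms of transforms, \eqref{eq:goal} states that $\lambda^3\Lap N=\partial_\lambda(\lambda\Lap\psi)$. By \eqref{eq:split} and \eqref{eq:Lz},
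\begin{equation}\label{eq:rhs}
\partial_\lambda(\lambda\Lap\psi)=\br{\frac{12\chi\lambda a^2}{(\lambda^2+a^2)^2}}-6\br{\partial_\lambda M},
\qquad M:=\frac{\lambda p(2\lambda^2+c^2)}{D}.
\end{equation}

To compute $\Lap N$, write $N=3N_1-3N_2+6N_3+3N_4$, where
\begin{align*}
N_1(\ell)&=\int_0^\ell\!\int_{-1/2}^{1/2}W(s,\ell-s,v)\diff v\diff s,&
N_3(\ell)&=\iint W\Big(s,t,\frac{s+t}2\Big)\diff s\diff t,\\
N_2(\ell)&=\int_0^\ell\!\int_{-\ell/2}^{\ell/2}W(s,\ell-s,v)\diff v\diff s,&
N_4(\ell)&=\iint W\Big(s,t,\frac\ell2-t\Big)\diff s\diff t,
\end{align*}
the integrals on the right being over the triangle in \eqref{eq:N}. Substitute $\ell=s+t$ in $\Lap N_1$ and $\Lap N_2$, and $\ell=s+t+r$ in $\Lap N_3$ and $\Lap N_4$; in the last case, $\ell/2-t=(s-t+r)/2$. The new variables range freely over $(0,\infty)$, so the integrals factorize. From \eqref{eq:KW} and \eqref{eq:zeta},
\begin{align*}
\Lap N_1&=-\br{\chi p\,\zeta^2}=\br{\frac{4\chi a^2}{\lambda^2(\lambda^2+a^2)^2}},\\
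\Lap N_2&=-\br{\frac{2p}{c}\operatorname{Im}(\zeta^2)}=-\br{\frac{4p\mu\nu}{\lambda D^2}},\\
\Lap N_3&=-\br{\frac p\lambda\operatorname{Re}(\zeta^2)}=-\br{\frac{p(\mu^2-\lambda^2c^2\nu^2)}{\lambda^3D^2}},\\
\Lap N_4&=-\br{p\,|\zeta|^2\operatorname{Re}\frac1{\lambda-ic/2}}=-\br{\frac{4p}{\lambda D}} .
\end{align*}
Terms with $p=0$ vanish throughout. In the second line, the terms with $c=0$ are obtained by continuity, since \eqref{eq:zeta} holds for all real $a,b\ne0$ with $c=-a-b$. The last line uses $|\zeta|^2=(4\lambda^2+c^2)/(\lambda^2D)$. Altogether,
\begin{equation}\label{eq:lhs}
\lambda^3\Lap N=\br{\frac{12\chi\lambda a^2}{(\lambda^2+a^2)^2}}
-6\br{\frac{p(\mu^2-\lambda^2c^2\nu^2-2\lambda^2\mu\nu+2\lambda^2D)}{D^2}} .
\end{equation}
We claim that
\begin{equation}\label{eq:key}
\partial_\lambda M=\frac{p(\mu^2-\lambda^2c^2\nu^2-2\lambda^2\mu\nu+2\lambda^2D)}{D^2}-\frac{2\lambda^2(abc)^2\nu}{D^2}.
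\end{equation}
The last term has bracket zero by \eqref{eq:sym}. The claim thus shows that \eqref{eq:rhs} and \eqref{eq:lhs} agree, which is \eqref{eq:goal}.

It remains to verify \eqref{eq:key}, which we do for all real $a,b,c$ with sum zero. We may assume $p\ne0$ and, by homogeneity, evaluate both sides at $\lambda=1$. Put $q=c^2$ and $\rho=1+q-p$. Then
\[
D=\rho^2+p^2q,\qquad \partial_\lambda D=2\rho\nu,\qquad \nu=\rho+2,\qquad \mu=2-p(2+q).
\]
After multiplication by $D^2/p$, the left-hand side of \eqref{eq:key} is
\[
(6+q)D-2(2+q)\rho\nu=(2-q)\rho^2-4(2+q)\rho+(6+q)p^2q,
\]
while the right-hand side is
\begin{multline*}
\mu^2-q\nu^2-2\mu\nu+2D-2pq\nu\\
=(2-q)\rho^2-4(1+q-p)\rho-4(1+q+pq)+(4+6q+q^2)p^2 .
\end{multline*}
The second expression minus the first equals $4(1+p)(\rho-1-q+p)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
Since $S_3=4$, we have $\theta_3=0$. If $C=\Pi$, then $G=0$ and $\theta_n=0$ by \eqref{eq:sos1}. The convergence $\theta_n\to\xi$ follows from the consistency of $\hat\xi_n$, from \eqref{eq:close} and from dominated convergence. Property (H) follows from the continuous mapping theorem.

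By Proposition~\ref{prop:sos}, the sequence $(\theta_n)_{n\ge3}$ is nondecreasing. To obtain strictness, we show that an equality anywhere forces $G=0$. If $\theta_4=0$, then $A$ vanishes on $[0,1]$. Hence $G$ is constant in $u$, and $G=0$.

Next, suppose that $\theta_n=\theta_{n-1}$ for some $n\ge5$. As $N$ is continuous and nonnegative on $[0,1]$, \eqref{eq:sos2} gives $N(1)=0$. Therefore $W(s,t,(s+t)/2)=0$ whenever $s,t\ge0$ and $s+t\le1$. For all such $s,t$ and all $(u,y)$ in the support of $(U,V)$, continuity of $G$ yields
\[
G(u+s+t,y)-G(u+s,y)-G(u+t,y)+G(u,y)=0 .
\]
The continuous function $s\mapsto G(u+s,y)-G(u,y)$ is thus additive on $[0,1]$, and hence linear. It vanishes at $s=1$ by periodicity, so $G(\cdot,y)$ is constant and equal to $G(0,y)=0$. The support is compact and $V$ is uniform, so every $y\in[0,1]$ is the second coordinate of a support point. Hence $G=0$.
\end{proof}

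The summand that closes the cycle cannot be dispensed with, at any sample size. The reason is a linear boundary term of the kind found by \citet[Example 4]{CaiGuoZhu26} for boosted coefficients.

\begin{proposition}\label{prop:open}
For every $n\ge3$, there exist copulas $C_1,C_2,C_3$, all different from $\Pi$, with
\[
\Exp_{C_1}[\hat\xi_n]<0,\qquad \Exp_{C_2}[\hat\xi_n]=0,\qquad \Exp_{C_3}[\hat\xi_n]>\xi(C_3).
\]
\end{proposition}

\begin{proof}
Let $B(y)=y(1-y)(1-2y)$ and $Q(y)=B'(y)=6y^2-6y+1$. For $|\eps|\le1$, consider the copula with density $1+\eps Q(u)Q(y)$. Then $\phi_u(y)=y-\frac12+\eps Q(u)B(y)$, and $0\le\theta_n\le\xi=O(\eps^2)$ by Theorem~\ref{theo:main}. With $U_{(1)}<\dots<U_{(n)}$ denoting the order statistics,
\begin{align*}
\Exp|r_n-r_1|
&=1+\sum_{k=2}^{n-1}\Exp\Big[\frac12-2\int\phi_{U_{(1)}}\phi_{U_{(n)}}\diff\phi_{U_{(k)}}\Big]\\
&=\frac{n+1}3+\frac{\eps}{30}\sum_{k=2}^{n-1}\Exp\big[Q(U_{(1)})+Q(U_{(n)})-2Q(U_{(k)})\big]+O(\eps^2),
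\end{align*}
where we used $\int_0^1(1-2y)B(y)\diff y=1/30$. Moreover, $\sum_{k=1}^n\Exp[Q(U_{(k)})]=0$ and
\[
\Exp[Q(U_{(1)})]=\Exp[Q(U_{(n)})]=\frac{(n-1)(n-2)}{(n+1)(n+2)} .
\]
By \eqref{eq:close},
\[
\Exp[\hat\xi_n]=\frac{n(n-2)}{5(n+1)^2(n+2)}\,\eps+O(\eps^2).
\]
A small negative $\eps$ gives $C_1$, and a small positive $\eps$ gives $C_3$. For the copula $\min(u,y)$, the mean is $(n-2)/(n+1)>0$. By the intermediate value theorem, it vanishes for a proper mixture $C_2$ of this copula and $C_1$. The mixture charges the diagonal, and so differs from $\Pi$.
\end{proof}

\begin{remark}~
\begin{enumerate}[(i)]
\item The defects in Proposition~\ref{prop:open} are uniformly small. By Theorem~\ref{theo:main} and \eqref{eq:close}, we have $-1/n\le\Exp_C[\hat\xi_n]\le\xi(C)+2/n$ for every copula $C$.

\item The normalization of $\hat\theta_n$ is optimal to first order: if $\kappa_n\theta_n\le\xi$ for all copulas, then $\kappa_n\le1+O(n^{-2})$. To see this, take the density $1+\cos(2\pi u)(1-2y)$. No terms with $abc\ne0$ occur, so that $H(t)=A(t)=\xi\{1-\cos(2\pi t)\}/(12\pi^2)$. By \eqref{eq:psiAH}, $\psi(0)=\xi$ and $\psi'(t)=-2\pi\xi(1-t)\sin(2\pi t)$. Hence $\psi(t)\ge\xi(1-2\pi^2t^2)$ on $[0,1]$, and \eqref{eq:psi} gives $\theta_n\ge\xi[1-4\pi^2/\{n(n-1)\}]$.

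\item In $A$, a squared discrepancy is integrated against the product of the margins, as in \cite{BluKieRos61}. In $H$, it is integrated against the joint law, as in \cite{Hoe48}. Formula \eqref{eq:sos1} is therefore a relative, of arbitrary order $n$, of the four-point identity of \cite{Yan70}, which combines those two classical functionals and underlies the sign covariance of \cite{BerDas14}.

\item As an illustration, let $C(u,y)=\min(u,y)$. Direct integration gives $H(t)=2A(t)=t^2(1-t)^2/3$ and $N(\ell)=\ell^4/6-\ell^5/10$ on $[0,1]$. Both \eqref{eq:sos1} and \eqref{eq:sos2} then agree with the value $\theta_n=(n-2)(n-3)/\{n(n-1)\}$ that results from $S_n=2(n-1)$.
\end{enumerate}
\end{remark}

\section{Consequences for independence tests and quasirandomness}
\label{sec:test}

We begin with a combinatorial reading of Theorem~\ref{theo:main}. Any $k$ entries of a permutation form a pattern, namely the permutation of $\{1,\dots,k\}$ with the same relative order. A sequence of permutations whose lengths tend to infinity is called quasirandom if, for all $k$, each pattern of length $k$ has limiting relative frequency $1/k!$. Let $\bar S_k(\pi)$ be the average of $S_k$ over the patterns formed by all choices of $k$ entries of $\pi$.

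\begin{corollary}\label{cor:quasi}
Fix $k\ge4$, and let $(\pi_j)_j$ be permutations whose lengths tend to infinity. Then $\limsup_{j}\bar S_k(\pi_j)\le k(k+1)/3$. The sequence is quasirandom if and only if $\bar S_k(\pi_j)\to k(k+1)/3$.
\end{corollary}

\begin{proof}
Every subsequence has a further subsequence along which all pattern frequencies converge. By \cite{Hop13}, the limits are the probabilities of the respective rank vectors in samples from some copula $C$. Along that subsequence, $3\bar S_k(\pi_j)\to k(k+1)-k(k-1)\theta_k(C)$. By Theorem~\ref{theo:main}, the limit is at most $k(k+1)$, and equality implies $C=\Pi$. This proves the upper bound and the `if' part. The `only if' part is the identity $\theta_k(\Pi)=0$.
\end{proof}

The statistical applications combine Theorem~\ref{theo:main} with a standard bounded-differences argument.

\begin{lemma}\label{lem:conc}
For every copula $C$, every $n\ge4$ and every $x\ge0$, each of the events $\{\hat\theta_n-\theta_n\ge x\}$ and $\{\hat\theta_n-\theta_n\le-x\}$ has probability at most $\exp(-nx^2/18)$.
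\end{lemma}

\begin{proof}
Ties have probability zero, and we break them by index. Delete an observation whose $Y$-rank is $j$, and join its two neighbours in the cycle. If the old ranks are kept, $S_n$ decreases by twice the distance from $j$ to the interval spanned by the ranks of the neighbours, which is at most $2\max(j-1,n-j)$. Re-ranking subtracts one for each remaining edge that joins a rank below $j$ to a rank above $j$, and there are at most $2\min(j-1,n-j)$ of these. The total decrease thus lies in $[0,2(n-1)]$. Replacing one observation therefore changes $S_n$ by at most $2(n-1)$, and $\hat\theta_n$ by at most $6/n$. The inequality of \cite{McD89} gives the bound $\exp[-2x^2/\{n(6/n)^2\}]$.
\end{proof}

Fix $\alpha\in(0,1)$. Chatterjee's test $\varphi_n=\bm1(\sqrt{5n/2}\,|\hat\xi_n|\ge u_{1-\alpha/2})$, with $u_{1-\alpha/2}$ the standard normal quantile, has asymptotic size $\alpha$ \citep[Theorem 2.1]{Cha21}. \citet[Lemma 3.1]{BucDet24} show that its power degenerates along suitable alternatives converging weakly to independence. The following result contains a converse. Sets of copulas carry the uniform metric, which metrizes weak convergence and makes the set of all copulas compact.

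\begin{corollary}\label{cor:test}
Let $\gamma_n=u_{1-\alpha/2}\sqrt{2/(5n)}+3/n$. For every copula $C$ and all $4\le k\le n$,
\begin{equation}\label{eq:power}
\Exp_C[\varphi_n]\ge1-\exp\big[-n\{\theta_k(C)-\gamma_n\}_+^2/18\big].
\end{equation}
For a nonempty set $\mathcal A$ of copulas, $\inf_{C\in\mathcal A}\Exp_C[\varphi_n]\to1$ if and only if $\Pi$ is not in the closure of $\mathcal A$.
\end{corollary}

\begin{proof}
If $\varphi_n=0$, then $\hat\theta_n\le\gamma_n$ by \eqref{eq:close}. Hence \eqref{eq:power} follows from $\theta_n\ge\theta_k$ and Lemma~\ref{lem:conc}. If the closure of $\mathcal A$ does not contain $\Pi$, the continuous function $\theta_4$ has a positive minimum on it, and \eqref{eq:power} gives uniform consistency. Otherwise, since $C\mapsto\Exp_C[\varphi_n]$ is continuous, the infimum is at most $\Exp_\Pi[\varphi_n]$, which tends to $\alpha$.
\end{proof}

\begin{remark}\label{rem:test}~
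\begin{enumerate}[(i)]
\item We have $S_4=8$ for the patterns $1324$, $1423$, $2314$, $2413$, $3142$, $3241$, $4132$ and $4231$, and $S_4=6$ for all others. Hence $2\theta_4$ equals $1/3$ minus the total probability of these eight patterns. The case $k=4$ of Corollary~\ref{cor:quasi} is thus due to \citet[Theorems 2 and 8, with the coordinates interchanged]{Cha20}. Formula \eqref{eq:sos1} places their inequality at the start of an infinite family, and \eqref{eq:sos2} shows that the family increases to Chatterjee's coefficient.

\item For fixed $k\ge4$, the average of $\hat\theta_k$ over all subsamples of size $k$, or over disjoint blocks of size $k$, converges almost surely to $\theta_k$. Rejecting when it exceeds its null $(1-\alpha)$-quantile gives a distribution-free test that is consistent against every $C\ne\Pi$. By Proposition~\ref{prop:open}, the same construction with $\hat\xi_k$ is inconsistent for every $k$.
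\end{enumerate}
\end{remark}

\section{Consequences for confidence bounds}
\label{sec:ci}

According to \citet[Lemma 4.1]{BucDet24}, a regular confidence interval of level $1-\alpha$ for all copulas contains $[\xi(C),1]$ with probability at least $1-2\alpha$. This leaves room for one-sided inference in the spirit of \cite{Don88}, which the sign of the bias delivers directly. Put $e_n(\alpha)=\sqrt{18\log(1/\alpha)/n}$. By Theorem~\ref{theo:main} and Lemma~\ref{lem:conc},
\begin{equation}\label{eq:lower}
\Pr\nolimits_C\big(\xi(C)\ge\hat\theta_n-e_n(\alpha)\big)\ge1-\alpha
\qquad\text{for all copulas $C$ and all $n\ge4$.}
\end{equation}
The lower bound converges almost surely to $\xi(C)$. Monotonicity also identifies the closed models in which it can be complemented by an upper bound.

\begin{corollary}\label{cor:ci}
Let $\mathcal C$ be a nonempty closed set of copulas, and let $\alpha\in(0,1/2)$. The following are equivalent.
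\begin{enumerate}[(a)]
\item The restriction of $\xi$ to $\mathcal C$ is continuous.
\item The maximal bias $\Delta_n=\sup_{C\in\mathcal C}\{\xi(C)-\theta_n(C)\}$ tends to zero.
\item There exist closed intervals $I_n$, depending only on the ranks, such that, for each $C\in\mathcal C$, we have $\Pr_C(\xi(C)\in I_n)\ge1-\alpha$ for all $n\ge4$ and the length of $I_n$ tends to zero in probability.
\end{enumerate}
\end{corollary}

\begin{proof}
The continuous functions $\theta_n$ increase to $\xi$ on the compact set $\mathcal C$, so (a) implies (b) by Dini's theorem. Given (b), Lemma~\ref{lem:conc} shows that (c) holds with
\[
I_n=\big[\hat\theta_n-e_n(\alpha/2),\ \hat\theta_n+e_n(\alpha/2)+\Delta_n\big].
\]
The remaining implication follows the argument of \cite{BucDet24}. Suppose that (c) holds and (a) fails. Then there exist $C_j\to C$ in $\mathcal C$ with $\xi(C_j)\to\xi_0\ne\xi(C)$. Fix $n$. There are finitely many rank vectors, their probabilities are continuous in the copula, and $I_n$ is closed. Hence
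\[
\Pr\nolimits_C(\xi_0\in I_n)\ge\limsup_{j\to\infty}\Pr\nolimits_{C_j}(\xi(C_j)\in I_n)\ge1-\alpha .
\]
Under $C$, the interval $I_n$ thus contains both $\xi_0$ and $\xi(C)$ with probability at least $1-2\alpha>0$, for every $n$. This contradicts (c).
\end{proof}

\begin{remark}~
\begin{enumerate}[(i)]
\item Sufficient conditions for the continuity of $\xi$ within a model are given by \cite{AnsFuc25}. Corollary~\ref{cor:ci} shows that, whenever any rank procedure yields valid shrinking intervals in a closed model, the cyclic coefficient does.

\item Without any restriction on the copula, $\hat\theta_n\pm e_n(\alpha/2)$ is a confidence interval of level $1-\alpha$ for $\theta_n$. That inference may have to target the finite-sample mean rather than $\xi$ was noted by \cite{LinHan22}. By Theorem~\ref{theo:main}, this target is a lower bound for $\xi$ and an association measure in its own right. We have not tried to optimize the constant in $e_n$.
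\end{enumerate}
\end{remark}

\end{document}
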